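# Exact Capacity of Vector Dirty Paper with Unknown Spin and Stretch for White Interference of Sufficient Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter may know an interference sequence and yet not know the channel that carries it to the receiver. Kao and Sabharwal bounded the capacity of a quasistatic vector dirty paper channel in which only a bound on the norm of that channel is known.

We give a new upper bound and show that it is attained over a wide range of parameters. Let $m$ be the rank of the direct channel, let $M_s\ge m$ be the dimension of the interference, and put $k=\lfloor M_s/m\rfloor$. Suppose the interference is white and its worst-case interference-to-noise ratio satisfies $\log_2(1+\mathrm{INR})\le\max\{k,c2^k\}$, where $c>0$ is an absolute constant. Then treating interference as noise achieves capacity exactly, at every SNR. For larger INR it loses at most $m2^{-k}\log_2\mathrm{INR}$ bits. We also replace the linear denominator of the earlier degrees of freedom bound by an exponential one, and find the capacity under unbounded amplification when the receiver knows the channel.

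## I. Introduction

Coding with state known at the transmitter goes back to Shannon [1] and to Gel'fand and Pinsker [2]. Costa [3] showed that additive Gaussian interference known noncausally costs no rate. His scheme needs the interference as it arrives at the receiver. A cognitive radio or a base station often knows only what was sent.

Compound channels describe this situation, and general bounds appear in [4], [5]. Khisti, Erez, Lapidoth and Wornell [6] studied finitely many possible interference sequences, and Grover and Sahai [7] studied an unknown phase. Rini and Shamai found the capacity to within a constant gap for widely separated gains [8], and to within 2.25 bits for $M$ independent sequences [9]. In the latter model, treating interference as noise is within that gap when $\mathrm{INR}<M-1$.

The closest work is by Kao and Sabharwal [10], who introduced the vector model considered here. The interference passes through an unknown matrix of bounded norm. Their converse averages over matrices that select uncorrelated parts of the interference, and it gives a prelog of $1/(M_s+1)$ for a rank-one signal. It does not determine the capacity.

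Our main result is an upper bound that meets the rate of treating interference as noise. This happens for white interference with $M_s\ge m$, at every SNR, up to an INR that is *doubly exponential* in $\lfloor M_s/m\rfloor$. In this range, noncausal knowledge of the interference has no value. To our knowledge, no exact capacity result for this model has been published. For fixed dimensions and arbitrarily large finite INR, we obtain bounds but not the capacity.

Section II gives the model, and Section III states and proves the bound. Section IV specializes it to MISO and SIMO channels. Section V treats high SNR and unbounded amplification, and Section VI concludes.

## II. Problem Statement

As in [10], the channel is
$$\mathbf y[t]=\mathbf H\mathbf x[t]+\mathbf A\mathbf s[t]+\mathbf z[t],$$
where $\mathbf x$, $\mathbf s$ and $\mathbf y$ have dimensions $M_t$, $M_s$ and $M_r$. The sequences $\mathbf s$ and $\mathbf z$ are independent, i.i.d. in time, and centered Gaussian, with covariances $\mathbf Q_s\succ0$ and $\mathbf I$. The matrix $\mathbf A$ is constant over a codeword and belongs to the set $\mathcal A$ of matrices with spectral norm at most $a_{\max}$.

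The encoder maps a uniform message $W$ and the sequence $\mathbf s^n$ to $\mathbf x^n$, with average power at most $P$. It knows $\mathbf H$ but not $\mathbf A$. The capacity $C$ is the supremum of rates at which the error probability tends to zero uniformly over $\mathcal A$. The decoder may know $\mathbf A$. Among our achievability results, only Theorem 9 uses that knowledge.

Let $g_1,\dots,g_m$ be the nonzero squared singular values of $\mathbf H$, where $m\ge1$. Let $v_1\ge\dots\ge v_{M_s}$ be the eigenvalues of $\mathbf Q_s$. Put $\kappa=\frac12$ for real channels and $\kappa=1$ for circularly symmetric complex channels. The water-filling capacity in white noise of variance $\sigma^2$ is
$$C_{\rm G}(\sigma^2)=\max_{P_i\ge0,\ \sum_iP_i\le P}\ \kappa\sum_{i=1}^m\log\Big(1+\frac{g_iP_i}{\sigma^2}\Big).$$
Here $\log$ has base 2, and $\log^+=\max\{\log,0\}$.

## III. Upper Bound on Capacity

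**Theorem 1 (Upper Bound).** *There is an absolute constant $c>0$ with the following property. Let $k\ge1$ be an integer with $km\le M_s$, let $\Gamma$ be finite with $0<\Gamma\le a_{\max}^2v_{km}$, and put*
$$\Gamma_k=\max\{2^k,\,2^{c2^k}\}-1 .$$
*If $\Gamma\le\Gamma_k$, then*
$$C\le C_{\rm G}(1+\Gamma).\tag{1}$$
*Without that restriction,*
$$C\le C_{\rm G}(1+\Gamma)+\kappa m\,2^{-k}\log^+\frac{\Gamma}{2^k-1}.\tag{2}$$

**Corollary 2 (Capacity).** *Let $\mathbf Q_s=v\mathbf I$, $M_s\ge m$, $k=\lfloor M_s/m\rfloor$ and $\mathrm{INR}=a_{\max}^2v$. If $\mathrm{INR}\le\Gamma_k$, then for every $P$,*
$$C=C_{\rm G}(1+\mathrm{INR}).$$

*Proof.* On each singular mode of $\mathbf H$, use a Gaussian-channel code for noise variance $1+a_{\max}^2v_1$, with nearest-neighbor decoding. The actual disturbance on each mode is i.i.d. Gaussian with at most this variance. Each decoding cell is convex and contains its codeword, so a smaller variance cannot increase the error probability. Hence, for any $\mathbf Q_s$,
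$$C\ge C_{\rm G}(1+a_{\max}^2v_1).\tag{3}$$
Now apply (1). ∎

The proof of Theorem 1 reduces to a dimension-free entropy inequality. We establish it in three stages:

- Halving the number of receivers repeatedly covers $\Gamma\le2^k-1$.
- Using each interference component at many scales bounds the possible entropy loss for much larger $\Gamma$.
- A fixed number of further components removes this loss altogether.

### A. Reduction to an entropy inequality

For the rest of the proof, entropies are in nats and plain capitals denote random vectors in $\mathbb R^d$. Let $S=(S_1,\dots,S_k)$ consist of independent standard Gaussian vectors. Let $X$ have finite second moment and depend on $S$ arbitrarily. The symbols $Z,Z',Z_0,Z_1,\dots$ denote standard Gaussian vectors, independent of one another and of $(X,S)$.

For a unit vector $\omega\in\mathbb R^k$ and $0<\delta<1$, put
$$G_\omega=\sqrt{1-\delta}\sum_j\omega_jS_j+\sqrt\delta\,Z,\qquad F_k(X,\delta)=\mathrm E_\omega\,h(X+G_\omega)-h(Z),$$
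where $\omega$ is uniform on the unit sphere.

**Proposition 3.** *Let $\delta=1/(1+\Gamma)$. For every $d$ and every $X$,*
$$F_k(X,\delta)\ge-\frac d2\,2^{-k}\ln^+\frac{\Gamma}{2^k-1}.\tag{4}$$
*Moreover, $F_k(X,\delta)\ge0$ if $\Gamma\le\Gamma_k$.*

*Proof of Theorem 1.* Consider real channels, and diagonalize $\mathbf H$. Let $\tilde s_1,\dots,\tilde s_{km}$ be the $km$ strongest principal components of $\mathbf s$, normalized to unit variance. Let $\mathbf A_\omega$ add
$$\sqrt\Gamma\sum_{j=1}^k\omega_j\tilde s_{(j-1)m+i}$$
to mode $i\le m$. Its rows are orthogonal and have squared norms at most $\Gamma/v_{km}$, so $\mathbf A_\omega\in\mathcal A$. The other output coordinates contain only independent noise and can be discarded.

Stack the $m$ modes over $n$ channel uses into $Y_\omega\in\mathbb R^{mn}$. For a reliable code of rate $R$ nats, Fano's inequality gives
$$nR-o(n)\le \mathrm E_\omega\big[h(Y_\omega)-h(Y_\omega\mid W)\big].$$
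Let $P_i$ be the average input power on mode $i$. Since $\mathrm E\,\omega=0$, the correlation between input and interference averages to zero. The Gaussian entropy bound and Jensen's inequality therefore give
$$\mathrm E_\omega h(Y_\omega)\le\frac n2\sum_{i=1}^m\ln 2\pi e(1+\Gamma+g_iP_i).$$

Given $W=w$, the interference keeps its Gaussian law, and $Y_\omega/\sqrt{1+\Gamma}$ has the form $X+G_\omega$ with $d=mn$. Proposition 3 bounds $\mathrm E_\omega h(Y_\omega\mid W)$ from below, and (1) and (2) follow. For complex channels, separate real and imaginary parts and take $d=2mn$. ∎

We record three tools for the proof of Proposition 3.

*Rotation.* Suppose a bound holds for all $(X,S)$ when $\omega$ has some fixed law on the sphere. Suppose also that its other side is unchanged by orthogonal transformations of $(S_1,\dots,S_k)$. Applying it after a uniformly random orthogonal transformation shows that it holds for uniform $\omega$.

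*Information about $X$.* Write $J(X)=I(X;X+Z)$. By [11], the function $t\mapsto J(\sqrt t\,X)$ has derivative $\frac12\mathrm E|X-\mathrm E[X\mid\sqrt tX+Z]|^2$, and this derivative is nonincreasing. Hence
$$J(X/\sqrt2)\ge\tfrac12J(X),\quad J(\sqrt{3/2}\,X)\le\tfrac32J(X),\quad \mathrm E|X-\mathrm E[X\mid X+Z]|^2\le2J(X).\tag{5}$$

*Comparison with a reference law.* An *observation* $O$ is a tuple of linear combinations, with scalar coefficients, of $X$, the $S_j$ and independent Gaussian noises. Its *reference* $O^0$ is obtained by setting $X=0$ and taking $S$ standard Gaussian. Define
$$\Delta(O)=h(O)-h(O^0),\qquad \mathcal D(O)=D(P_O\,\|\,P_{O^0}).$$
Both are invariant under invertible linear maps. Reference covariances are multiples of the identity, so we treat them as scalars. If $O_+^0$ and $O_-^0$ are conditionally independent given $O^0$, then
$$\Delta(O,O_+)+\Delta(O,O_-)\ge\Delta(O)+\Delta(O,O_+,O_-),\tag{6}$$
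$$\mathcal D(O,O_+)+\mathcal D(O,O_-)\le\mathcal D(O)+\mathcal D(O,O_+,O_-).\tag{7}$$
In each case the chain rule shows that the two sides differ by $I(O_+;O_-\mid O)$.

### B. Repeated halving

**Lemma 4.** *Inequality (4) holds. If $k\ge4$ and $\delta\ge\frac14$, then $F_k(X,\delta)\ge J(X)/8$.*

*Proof.* Let $N_0,\dots,N_k$ be independent nondegenerate centered Gaussian vectors, with $N_0$ independent of $(X,N_1,\dots,N_k)$. We use the two-receiver inequality
$$h(Y+N)+h(Y-N)\ge h(Y+N,Y-N)=h(2N)+h(Y\mid N).$$
Apply it with $N=N_k$, then with $N=N_{k-1}$ conditionally on $N_k$, and so on. For independent uniform signs $\varepsilon_j$, this gives
$$\mathrm E_\varepsilon h\Big(X+N_0+\sum_{j=1}^k\varepsilon_jN_j\Big)\ge2^{-k}h(X+N_0\mid N_1,\dots,N_k)+\sum_{j=1}^k2^{j-k-1}h(2N_j).\tag{8}$$

Put $u^2=(1-\delta)/(2^k-1)$ and $\nu=\max\{2^{-k},u^2\}$, and choose
$$N_0=\sqrt{\min\{\nu,\delta\}}\,Z_0,\qquad N_j=2^{(j-1)/2}\big(uS_j+\sqrt{\nu-u^2}\,Z_j\big).$$
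The interference variances add up to $1-\delta$ and the noise variances add up to $\delta$. Thus the argument of $h$ on the left of (8) is distributed as $X+G_\omega$ for a unit vector $\omega=\omega(\varepsilon)$.

Since $\sum_{j=1}^k(j+1)2^{j-1}=k2^k$, the right side of (8) is at least
$$h(Z)+\frac d2\Big[\ln(2^k\nu)-2^{-k}\ln^+\frac\nu\delta\Big]+2^{-k}I(X;X+N_0\mid S_1,\dots,S_k).\tag{9}$$
Here $2^k\nu\ge1$ and $\ln^+(\nu/\delta)=\ln^+\big(\Gamma/(2^k-1)\big)$. Rotation gives (4).

For the second claim, apply (8) and (9) to the two components $S_1,S_2$ alone. When $\delta\ge\frac14$, the bracket vanishes and $N_0$ has variance $\frac14$. With $V=X+Z$, the average entropy therefore exceeds $h(Z)$ by at least
$$\tfrac14I(X;V\mid S_1,S_2)=\tfrac14\big[J(X)-I(V;S_1,S_2)\big].$$
The same holds for $S_3,S_4$. Independence of the two pairs gives
$$I(V;S_1,S_2)+I(V;S_3,S_4)\le I(V;S)\le J(X).$$
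Average the two bounds and apply rotation. ∎

### C. Using one component at many scales

In the next lemma only, $S$ need not be Gaussian. Write $D_S$ for its divergence from the standard Gaussian law.

**Lemma 5.** *There is an absolute constant $B$ with the following property. Let $l\ge0$ and $\delta\le\frac12$, and let $S$ have $l+2$ components. For every joint law of $(X,S)$ with $D_S<\infty$ and $\mathrm E|X|^2<\infty$,*
$$\mathrm E_\omega\mathcal D(X+G_\omega)\le D_S+B\,\delta^{-B2^{-l}}\,\mathrm E|X|^2 .$$

*Proof.* Index the components as $S_0,\dots,S_{l+1}$. We will choose independent random coefficients $a_1,\dots,a_l$. For $0\le j\le l$ and $p>0$, define
$$\mathcal D_j(p)=\mathrm E_a\,\mathcal D\Big(X+S_0+\sum_{i=1}^ja_iS_i+\sqrt p\,Z,\ S_{j+1},\dots,S_{l+1}\Big).$$
Revealing all of $S$ and using convexity of divergence gives
$$\mathcal D_0(p)\le D_S+\frac{\mathrm E|X|^2}{2p}.\tag{10}$$

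*Step 1: one scale.* Fix $j\ge1$ and $a_1,\dots,a_{j-1}$. Put
$$Y_a=X+S_0+\sum_{i=1}^{j-1}a_iS_i+aS_j,\qquad\Theta=(S_{j+1},\dots,S_{l+1}).$$
For $0<q<1$, let $\tilde S_q$ be $S_j$ plus independent Gaussian noise, chosen so that the reference variance of $S_j$ given $\tilde S_q$ is $q$. For $q=1$, omit $\tilde S_q$. By data processing,
$$f(a,p,q)=\mathcal D(Y_a+\sqrt p\,Z,\tilde S_q,\Theta)$$
is nonincreasing in $p$ and in $q$.

Suppose that $b\ge4$, $|a|\le1$, $bp/q\le1$ and $\epsilon^2=bp/(4q)$. We claim that
$$f(a+\epsilon,p,q)+f(a-\epsilon,p,q)\le f\Big(a,\frac{bp}8,\frac q8\Big)+f\Big(a,\frac{3p}4,\frac{3q}{4b}\Big).\tag{11}$$
To prove this, set
$$Y'=Y_a+\tfrac12\sqrt{3p}\,Z_0,\qquad N=\epsilon S_j+\tfrac12\sqrt p\,Z_1,\qquad O=(Y'+\tau Z_2,\tilde S_q,\Theta).$$
The vectors $Y'\pm N$ are $Y_{a\pm\epsilon}$ plus noise of variance $p$. Under the reference law, their conditional covariance given $O$ is
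$$\mathrm{Var}(Y'\mid O)-\mathrm{Var}(N\mid O).$$
This is negative at $\tau=0$. It is positive for large $\tau$, because $Y'$ contains $S_0$, whereas $\mathrm{Var}(N\mid O)\le\epsilon^2q+p/4\le\frac12$. Choose $\tau>0$ at which it vanishes. Then
$$\tau^2\ge\mathrm{Var}(Y'\mid O)=\mathrm{Var}(N\mid O)\ge\frac{\epsilon^2}{1/q+a^2}\ge\frac{bp}8.$$
The second inequality holds because, in the reference, $Y'+\tau Z_2$ is $aS_j$ plus an independent Gaussian of variance at least one.

By data processing and (7), the left side of (11) is at most
$$\mathcal D(O)+\mathcal D(O,Y'+N,Y'-N).$$
The first term is at most $f(a,bp/8,q)$. In the second, the observation is equivalent to $(Y',N,\tilde S_q,\Theta)$ together with the independent noise $Z_2$. The pair $(N,\tilde S_q)$ amounts to a single noisy observation of $S_j$, with reference posterior precision $1/q+4\epsilon^2/p=(1+b)/q$. The second term therefore equals $f(a,3p/4,q/(1+b))$. Decreasing the last arguments proves (11).

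*Step 2: all scales.* For a number $b=b_j\ge4$ and independent uniform signs $\varepsilon_i$, take
$$a_j=\tfrac12\sum_{i\ge1}\varepsilon_i\,b^{-i/2}.$$
Every partial sum has absolute value at most $b^{-1/2}$. The law of $a_j$ does not depend on $p$.

Given $p$, put $L=\max\{0,\lfloor\log_b(1/p)\rfloor-1\}$, so that $b^{L+2}\ge1/p$. If $L\ge1$, decrease $q$ from $1$ to $pb^{L+1}$.

When $p/q=b^{-i-1}$, inequality (11) averages out the term $\frac12\varepsilon_ib^{-i/2}$ of $a_j$. Both terms on its right side have $p/q=b^{-i}$. We may therefore apply it successively for $i=L,L-1,\dots,1$, holding the signs with $i>L$ fixed.

Finally, reveal $S_j$, which removes whatever remains of $a_jS_j$. Averaging over all the coefficients gives
$$\mathcal D_j(p)\le\mathrm E\,\mathcal D_{j-1}(p\,\xi_1\cdots\xi_L),\tag{12}$$
where the $\xi_i$ are independent and equal $b/8$ or $3/4$ with equal probability.

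*Step 3: the exponents.* We prove by induction that, for all $p>0$,
$$\mathcal D_j(p)\le D_S+\tfrac12B_j\,p^{-\beta_j}\mathrm E|X|^2.\tag{13}$$
By (10), we may start with $B_0=\beta_0=1$. Put $\beta=\beta_{j-1}$, and suppose that $0\le\eta<\beta$ satisfies
$$\mu:=\tfrac12(8/b)^\beta+\tfrac12(4/3)^\beta\le b^{-\eta}.$$
Then $\mathrm E(\xi_1\cdots\xi_L)^{-\beta}=\mu^L\le(b^2p)^\eta$. So (12) gives (13) with
$$\beta_j=\beta-\eta,\qquad B_j=B_{j-1}b^{2\eta}.$$

While $\beta>\frac1{16}$, choose $b=32$. Convexity in $\beta\in[0,1]$ gives $\mu\le1-\frac5{24}\beta\le32^{-\beta/17}$, so we take $\eta=\beta/17$. This phase lasts for an absolute number of steps.

Once $\beta\le\frac1{16}$, choose $\ln b=3/\sqrt\beta$. Using $\cosh x\le e^{x^2/2}$,
$$\ln\mu=\frac\beta2\ln\frac{32}{3b}+\ln\cosh\Big(\frac\beta2\ln\frac b6\Big)\le-\frac\beta2(1-2\sqrt\beta)\ln b.$$
We take $\eta=\frac\beta2(1-2\sqrt\beta)$. Then
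$$\beta_j=\tfrac12\beta(1+2\sqrt\beta)\le\tfrac34\beta,\qquad b^{2\eta}\le e^{3\sqrt\beta},\qquad 1/b\le\sqrt\beta.$$
Consequently $\sum_j\sqrt{\beta_j}<\infty$. It follows that $2^j\beta_j$ and $B_j$ are bounded by absolute constants, and that $\Lambda=1+\sum_{j\ge1}1/b_j$ is finite.

*Step 4: normalization.* Put
$$a_{l+1}=\Big(\Lambda-1-\sum_{j=1}^la_j^2\Big)^{1/2},\qquad\omega=\Lambda^{-1/2}(1,a_1,\dots,a_{l+1}),\qquad\lambda^2=\frac{1-\delta}\Lambda.$$
Then $\omega$ is a unit vector. Divide $X+G_\omega$ by $\lambda$, reveal $S_{l+1}$, and apply (13) to $X/\lambda$ with $p=\delta/\lambda^2\ge\delta$. Since $\lambda^{-2}\le2\Lambda$, the average divergence is at most
$$D_S+\Lambda B_l\,\delta^{-\beta_l}\mathrm E|X|^2.$$
Rotation completes the proof. ∎

We now return to Gaussian $S$ and apply Lemma 5 conditionally on $V=X+Z'$, to the vector $X'=X-\mathrm E[X\mid V]$. The average of $D_S$ under this conditioning is $I(S;V)\le J(X)$. Also, $\mathrm E|X'|^2\le2J(X)$ by (5).

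For any $Y$ with finite second moment and finite entropy,
$$h(Y)-h(Z)=\tfrac12(\mathrm E|Y|^2-d)-D(P_Y\|P_Z).$$
Furthermore, $h(X+G_\omega)\ge h(X'+G_\omega\mid V)$ and $\mathrm E_\omega\mathrm E|X'+G_\omega|^2=d+\mathrm E|X'|^2\ge d$. Combining these facts gives, for $\delta\le\frac12$,
$$F_{l+2}(X,\delta)\ge-\big(1+2B\,\delta^{-B2^{-l}}\big)J(X).\tag{14}$$

### D. Removing the loss

**Lemma 6.** *Fix $k\ge4$, $\delta\in(0,1)$ and $\alpha\ge0$. If $F_k(X,\delta)\ge-\alpha J(X)$ for all $X$, then for all $X$,*
$$F_{k+1}(X,\delta)\ge\Big(\frac1{32}-\frac{3\alpha}4\Big)J(X).$$

*Proof.* Let $G=G_\omega$ be formed from $S_1,\dots,S_k$ and $Z$, and let $G'=\sqrt{1-\delta}\,S_{k+1}+\sqrt\delta\,Z_0$. Define
$$Y_\pm=X+\tfrac{\sqrt3}2G\pm\tfrac12G',\qquad T_\pm=\tfrac12G\mp\tfrac{\sqrt3}2G'+\sqrt2\,Z'.$$
The $Y_\pm$ have noise variance $\delta$ and unit coefficient vectors $(\frac{\sqrt3}2\omega,\pm\frac12)$. For both signs,
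$$Y_\pm+\tfrac1{\sqrt3}T_\pm=U:=X+\tfrac2{\sqrt3}G+\sqrt{\tfrac23}\,Z'.$$

The vector $T_\pm$ does not involve $X$ and is independent of $Y_\pm^0$. Hence
$$\Delta(Y_\pm)\ge\Delta(Y_\pm,T_\pm)=\Delta(U,T_\pm).$$
Next,
$$\mathrm{Cov}(T_+,T_-)=\tfrac32,\qquad\mathrm{Cov}(T_\pm,U^0)=\sqrt3,\qquad\mathrm{Var}(U^0)=2.$$
So $T_+$ and $T_-$ are conditionally independent given $U^0$, and (6) yields
$$\Delta(Y_+)+\Delta(Y_-)\ge\Delta(U)+\Delta(U,T_+,T_-).\tag{15}$$

In $U/\sqrt2$, the noise variance is $\delta'=(1+2\delta)/3>\frac14$. By Lemma 4 and (5),
$$\mathrm E_\omega\Delta(U)=F_k(X/\sqrt2,\delta')\ge J(X)/16.\tag{16}$$

The triple $(U,T_+,T_-)$ is an invertible linear image of
$$\big(X+\tfrac{\sqrt3}2G,\ G+\sqrt8\,Z',\ G'\big).$$
Realize $Z'$ as $\sqrt{1-\delta}\sum_{j\le k}\omega_jZ_j+\sqrt\delta\,Z_{k+1}$, and let
$$\Theta=\big(S_1+\sqrt8Z_1,\dots,S_k+\sqrt8Z_k,\ Z+\sqrt8Z_{k+1},\ G'\big).$$
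This tuple does not depend on $\omega$, and it determines the last two entries of the triple above. The variance of $G$ is $\frac89$ given those two entries, and it is also $\frac89$ given $\Theta$. Therefore
$$\Delta(U,T_+,T_-)\ge h\big(X+\tfrac{\sqrt3}2G\mid\Theta\big)-h\big(\sqrt{2/3}\,Z\big).$$

Given $\Theta$, the centered and normalized versions of $S_1,\dots,S_k,Z$ are again independent standard Gaussians. The last of them is independent of $X$ and the others jointly. The hypothesis thus applies conditionally to $\sqrt{3/2}\,X$. Conditioning on $\Theta$ cannot increase $J$, so (5) gives
$$\mathrm E_\omega\Delta(U,T_+,T_-)\ge-\alpha J(\sqrt{3/2}\,X)\ge-\tfrac32\alpha J(X).$$
Insert this and (16) into (15), divide by two, and apply rotation. ∎

*Proof of Proposition 3.* Lemma 4 proves (4), and with it the case $\Gamma\le2^k-1$.

If $\delta\le\frac12$ and $\ln(1/\delta)\le2^l$, then (14) gives $F_{l+2}\ge-\alpha_0J$ with the absolute constant $\alpha_0=1+2Be^B$. For $l\ge2$, each application of Lemma 6 adds one component and replaces $\alpha$ by $\max\{0,\frac34\alpha-\frac1{32}\}$. After an absolute number $r_0$ of applications, $F_{l+2+r_0}\ge0$.

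Take $c=2^{-r_0-4}$, and suppose that $\log(1+\Gamma)\le c2^k$. The case $\Gamma\le1$ is already covered. If $\Gamma>1$, then $c2^k>1$. Hence $l=k-r_0-2$ satisfies $l\ge2$ and $\ln(1/\delta)\le2^l$, as required. ∎

**Remark 1:** The two-receiver inequality with correlated noises comes from [6], and averaging over antipodal gains comes from [7], [10]. The recursions in [6], [9], [10] add one receiver at each step, whereas (8) doubles their number. The choices of $\tau$ and $T_\pm$ follow the principle behind the genies of [12]: the side information should cause no slack at the Gaussian optimum. Halving an exponent with each added dimension has a geometric precedent in Bourgain's induction for sets that contain a plane in every direction [13].

**Remark 2:** The constant $c$ produced by the proof is very small, and we have not optimized it. For moderate $k$ the usable threshold is $2^k-1$. The doubly exponential threshold describes the growth for large $k$.

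**Remark 3:** Corollary 2 needs only $v_1=v_{km}$, with $\mathrm{INR}=a_{\max}^2v_1$. For general $\mathbf Q_s$ with $a_{\max}^2v_{km}\le\Gamma_k$, bounds (1) and (3) determine $C$ to within $\kappa m\log(v_1/v_{km})$ bits.

## IV. MISO & SIMO Channels with Vector State

When either terminal has one antenna, $m=1$ and we may take $k=M_s$. Let $\mathbf h$ be the channel vector.

**Corollary 7.** *Let $\mathbf Q_s=v\mathbf I$ and $\mathrm{INR}=a_{\max}^2v<\infty$. Then*
$$0\le C-\kappa\log\Big(1+\frac{\|\mathbf h\|^2P}{1+\mathrm{INR}}\Big)\le\kappa\,2^{-M_s}\log^+\frac{\mathrm{INR}}{2^{M_s}-1}.$$
*The difference is zero whenever $\log(1+\mathrm{INR})\le\max\{M_s,c2^{M_s}\}$.*

*Proof.* Combine (1), (2) and (3). ∎

**Remark 4:** For this channel, the bound of [10] is
$$\frac{\kappa}{M_s+1}\Big[M_s\log\Big(1+\frac{1+\|\mathbf h\|^2P}{\mathrm{INR}}\Big)+\log(1+\|\mathbf h\|^2P)\Big].$$
Take a complex channel with $M_s=10$ and $\|\mathbf h\|^2P=\mathrm{INR}=1023$, about 30 dB. That bound gives 1.82 bits, while Corollary 7 shows that the capacity is $\log(2047/1024)\approx1.00$ bit.

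**Remark 5:** Restricting $\mathbf A$ to select one component at a time gives the model of [9]. There, treating interference as noise is shown to be within 2.25 bits of capacity for $\mathrm{INR}<M_s-1$. Allowing $\mathbf A$ to mix the components closes this gap and extends the range from linear to doubly exponential in $M_s$.

## V. High-SNR Behavior

Fix $\mathbf H$ and define $\mathsf{DOF}=\limsup_{P\to\infty}C/(\kappa\log P)$.

**Corollary 8.** *Suppose that $a_{\max}^2v_{M_s}\ge\theta P$ for a fixed $\theta>0$, and let $K=\lceil M_s/m\rceil$. Then*
$$\mathsf{DOF}\le\frac{m(K+1)-M_s}{2^K}.$$

*Proof.* Write $M_s=(K-1)m+r$ with $1\le r\le m$, and apply (8) with $k=K$, conditionally on $W$.

Let each of $N_2,\dots,N_K$ place $m$ distinct principal components of the interference on the $m$ modes, each with variance $\theta P/K$. Let $N_1$ place the remaining $r$ components on $r$ modes with the same variance. On the other modes, let $N_1$ be an independent half of the receiver noise. Let $N_0$ be the remaining noise. Every choice of signs corresponds to a matrix in $\mathcal A$.

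Per channel use, the average conditional output entropy is then at least
$$\kappa\big[m(1-2^{1-K})+r2^{-K}\big]\log P-O(1).$$
The unconditional output entropy is at most $\kappa m\log P+O(1)$. Fano's inequality gives $\mathsf{DOF}\le(2m-r)2^{-K}$, which is the claim. ∎

**Remark 6:** For full-rank $\mathbf H$, the bound in [10] has the same numerator and the denominator $K+1$. Corollary 8 is therefore strictly stronger whenever $M_s>m$. We do not claim that it is tight.

When $a_{\max}=\infty$, the bound of [10] is a positive fraction of the interference-free rate. The capacity in this case can also be found exactly.

**Theorem 9.** *Let $a_{\max}=\infty$, and let the decoder know $\mathbf A$. Then*
$$C=\max_{\mathbf Q_x\succeq0,\ \operatorname{tr}\mathbf Q_x\le P}\ \kappa\sum_{i>M_s}\log\big(1+\lambda_i(\mathbf H\mathbf Q_x\mathbf H^\dagger)\big),$$
*where the eigenvalues $\lambda_i$ are in decreasing order. In particular, $C=0$ if $M_s\ge m$.*

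*Proof.* Put $r=\min\{M_s,M_r\}$. The receiver can project onto $M_r-r$ dimensions orthogonal to the range of $\mathbf A$. This leaves a compact family of Gaussian channels $\mathbf y=\mathbf B\mathbf x+\mathbf z$. By [14], such a family has capacity $\max_{\mathbf Q_x}\min_{\mathbf B}\kappa\log\det(\mathbf I+\mathbf B\mathbf Q_x\mathbf B^\dagger)$. Eigenvalue interlacing shows that this is at least the stated expression.

For the converse, fix a code, and let $\mathbf Q_x$ be its input second-moment matrix averaged over time. Let $\mathbf A$ send $r$ normalized principal components of the interference, with gain $a$, to the top $r$ eigenvectors of $\mathbf H\mathbf Q_x\mathbf H^\dagger$. Reveal the other components to the receiver.

Fix their values and the message. The output block splits as
$$Y_1=aS+f_1(S)+Z_1,\qquad Y_2=f_2(S)+Z_2,$$
with $f_1,f_2$ measurable. Writing $\varphi$ for standard Gaussian densities, the density of $(Y_1/a,Y_2)$ is
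$$\int\varphi(t-u/a)\,\varphi\big(u-f_1(t-u/a)\big)\,\varphi\big(y-f_2(t-u/a)\big)\,du.$$
Almost every $t$ is a point of approximate continuity of $(f_1,f_2)$. At such points, Fatou's lemma bounds the lower limit as $a\to\infty$ from below by $\varphi(t)\varphi(y-f_2(t))$. This is itself a probability density, so Scheffé's argument gives convergence in total variation to the law of $(S,Y_2)$.

A receiver that observes $(\mathbf s^n,Y_2)$ can therefore decode with error probability no greater than the code's worst-case error probability. Finally,
$$I(W;\mathbf s^n,Y_2)=I(W;Y_2\mid\mathbf s^n)\le n\kappa\sum_{i>r}\log\big(1+\lambda_i(\mathbf H\mathbf Q_x\mathbf H^\dagger)\big),$$
and Fano's inequality completes the proof. ∎

## VI. Summary

We determined the capacity of vector dirty paper with unknown spin and stretch for white interference with $M_s\ge m$, at every SNR, up to an INR that is doubly exponential in $\lfloor M_s/m\rfloor$. In this range the transmitter loses nothing by ignoring its side information. Beyond it, the gain from side information is at most an exponentially small multiple of $m\log\mathrm{INR}$. We also sharpened the degrees of freedom bound and solved the case of unbounded amplification with an informed receiver. Our argument does not decide whether some fixed ratio $M_s/m$ makes treating white interference as noise exactly optimal at every INR.

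## References

[1] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Develop.*, vol. 2, 1958.

[2] S. I. Gel'fand and M. S. Pinsker, "Coding for channel with random parameters," *Probl. Control Inf. Theory*, vol. 9, 1980.

[3] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

[4] P. Mitran, N. Devroye, and V. Tarokh, "On compound channels with side information at the transmitter," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[5] P. Piantanida and S. Shamai, "On the capacity of compound state-dependent channels with states known at the transmitter," arXiv:1004.4917, 2010.

[6] A. Khisti, U. Erez, A. Lapidoth, and G. W. Wornell, "Carbon copying onto dirty paper," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[7] P. Grover and A. Sahai, "On the need for knowledge of the phase in exploiting known primary transmissions," *Proc. IEEE DySPAN*, 2007.

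[8] S. Rini and S. Shamai, "On capacity of the dirty paper channel with fading dirt in the strong fading regime," arXiv:1405.2221, 2014.

[9] S. Rini and S. Shamai, "On the capacity of the carbon copy onto dirty paper channel," arXiv:1707.02398, 2017.

[10] D. T. H. Kao and A. Sabharwal, "An upper bound on the capacity of vector dirty paper with unknown spin and stretch," arXiv:1305.3934, 2013.

[11] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[12] V. S. Annapureddy and V. V. Veeravalli, "Gaussian interference networks: Sum capacity in the low-interference regime and new outer bounds on the capacity region," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[13] J. Bourgain, "Besicovitch type maximal operators and applications to Fourier analysis," *Geom. Funct. Anal.*, vol. 1, 1991.

[14] W. L. Root and P. P. Varaiya, "Capacity of classes of Gaussian channels," *SIAM J. Appl. Math.*, vol. 16, 1968.
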